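\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for the two-stage iterative scheme with a $K$-weak regular inner splitting of type II}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be a proper cone in $\R^n$. Shekhar, Mishra and Mishra proved that the two-stage iterative scheme for $Ax=b$ converges if the outer splitting $A=U-V$ is convergent and $K$-regular, the inner splitting $U=F-G$ is convergent and $K$-weak regular of type II, and $VF^{-1}G=GF^{-1}V$. We give a short, self-contained proof that needs neither the last condition nor Perron--Frobenius theory. A single identity shows that a residual which starts in $K$ stays in $K$. A linear functional of the error then shrinks by a fixed factor at each step. The argument treats the stationary and non-stationary schemes together, and its geometric error bound does not depend on the numbers of inner iterations.

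\medskip
\noindent\textit{Keywords:} Two-stage iteration; Proper cone; Weak regular splitting of type II; Residual; Monotone convergence.
\end{abstract}

\section{Introduction}

We are concerned with the iterative solution of
\begin{equation}\label{sys}
Ax=b,
\end{equation}
where $A\in\R^{n\times n}$ is non-singular. A \emph{splitting} is a decomposition $A=U-V$ with $U$ non-singular. It is \emph{convergent} if the spectral radius $\rho(U^{-1}V)$ is less than $1$. Fix a proper cone $K\subseteq\R^n$, and write $M\geq_K0$ when $MK\subseteq K$. A splitting with $U^{-1}\geq_K0$ is \emph{$K$-regular} if $V\geq_K0$, \emph{$K$-weak regular of type I} if $U^{-1}V\geq_K0$, and \emph{$K$-weak regular of type II} if $VU^{-1}\geq_K0$ (see \cite{CP,SMM}).

In the two-stage method, studied by Nichols \cite{N} in 1973, the outer equation $Uy=Vx_k+b$ is solved only approximately. Starting from $x_k$, one takes $s(k)\geq1$ steps of the iteration given by a second splitting $U=F-G$. The result is
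\begin{equation}\label{scheme}
x_{k+1}=T_{s(k)}x_k+Q_{s(k)}b,\qquad k=0,1,2,\ldots,
\end{equation}
where
\begin{equation}\label{QT}
Q_s=\sum_{j=0}^{s-1}(F^{-1}G)^jF^{-1},\qquad T_s=(F^{-1}G)^s+Q_sV=I-Q_sA.
\end{equation}
The last equality holds because $Q_sU$ telescopes to $I-(F^{-1}G)^s$. The scheme is \emph{stationary} if $s(k)$ is constant, and \emph{non-stationary} otherwise.

For $K=\R^n_+$, a convergent regular outer splitting and a weak regular inner splitting of type I give convergence for any numbers of inner iterations. This goes back to Lanzkron, Rose and Szyld \cite{LRS} and to Frommer and Szyld \cite{FS}. Their arguments use $T_s\geq0$, which can fail for type II. That case is the subject of the main theorem of Shekhar, Mishra and Mishra \cite{SMM}.

\begin{theorem}[Theorems 3.3 and 3.5, \cite{SMM}]\label{old}
Suppose that $A=U-V$ is convergent and $K$-regular, that $U=F-G$ is convergent and $K$-weak regular of type II, and that
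\begin{equation}\label{comm}
VF^{-1}G=GF^{-1}V.
\end{equation}
Then \eqref{scheme} converges for every $x_0$ and every sequence $s(k)\geq1$, constant or not.
\end{theorem}

The proof in \cite{SMM} is the only one known to us. It uses \eqref{comm} to show that $T_s$ is similar to an auxiliary $K$-nonnegative matrix $\widehat T_s$, and uses \eqref{comm} again to factor $I-\widehat T_s$. It then constructs a vector in the interior of $K$ and applies a spectral radius bound of Marek and Szyld \cite{MS}. The details are given for the stationary scheme.

Our proof follows the residual $b-Ax_k$. In one outer step the residual is multiplied by
\[
I-AQ_s=(GF^{-1})^s+VQ_s,
\]
and both terms on the right are $K$-nonnegative whether or not \eqref{comm} holds. One scalar inequality then finishes the proof. We thus obtain Theorem \ref{old} without \eqref{comm}, together with an error bound that is uniform in the sequence $s(k)$.

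The ingredients are classical. Preserving the sign of the residual by means of a nonnegative subinverse is the idea behind the monotone iterations of Ortega and Rheinboldt \cite{OR}. The use of a contraction factor independent of $s$ comes from the type I theory \cite{FS}. Conjugation of the iteration matrix by $A$, which amounts to passing to residuals, occurs in \cite{SMM}, and in the work of Shekhar and Sharma \cite{SS} on alternating iterations. What we add is the observation that the identity above suffices for Theorem \ref{old}, and the direct proof that results.

Section \ref{prelim} fixes the notation and proves an elementary fact about cones. Section \ref{main} gives the proof, deduces the type I case, and explains why \eqref{comm} can be dropped. Section \ref{mono} reads off monotone convergence from the same proof.

\section{Preliminaries}\label{prelim}

All matrices are real and of order $n$, and $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. A \emph{proper cone} is a closed convex cone $K\subseteq\R^n$ that is \emph{pointed} ($K\cap(-K)=\{0\}$) and \emph{solid} (its interior is nonempty). In particular, $K$ contains a basis of $\R^n$. For vectors, $x\geq_Ky$ means $x-y\in K$. For matrices, $M\geq_KN$ means $M-N\geq_K0$. Sums, products and limits of $K$-nonnegative matrices are $K$-nonnegative. A non-singular matrix $A$ with $A^{-1}\geq_K0$ is \emph{$K$-monotone}. A general reference is \cite{BP}.

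The following fact is standard. For $K=\R^n_+$ one can take $u=(1,\ldots,1)^T$.

\begin{lemma}\label{u}
For every proper cone $K$ there is $u\in\R^n$ such that $u^Tz\geq\|z\|$ for all $z\in K$.
\end{lemma}

\begin{proof}
The convex hull $D$ of the unit vectors of $K$ is compact, and $0\notin D$ because $K$ is pointed. The point $p$ of $D$ nearest to $0$ satisfies $p^Tz\geq\|p\|^2$ for all $z\in D$. Take $u=p/\|p\|^2$.
\end{proof}

\section{Main Results}\label{main}

We first prove convergence, and then compare the argument with the one in \cite{SMM}.

\subsection{Convergence Results}

The next theorem contains Theorem \ref{old}.

\begin{theorem}\label{new}
Suppose that $A=U-V$ is convergent and $K$-regular, and that $U=F-G$ is $K$-weak regular of type II. Then there are $C>0$ and $\theta\in(0,1)$, depending only on $K$ and the two splittings, such that
\begin{equation}\label{bound}
\|T_{s(k-1)}\cdots T_{s(0)}\|\leq C\theta^k
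\end{equation}
for every $k\geq1$ and all positive integers $s(0),\ldots,s(k-1)$. In particular, the scheme \eqref{scheme}, stationary or not, converges to $A^{-1}b$ for every $b$ and $x_0$.
\end{theorem}

\begin{proof}
The Neumann series gives $A^{-1}=\sum_{j\geq0}(U^{-1}V)^jU^{-1}\geq_K0$. Put $H=GF^{-1}\geq_K0$. Since $Q_s=F^{-1}(I+H+\cdots+H^{s-1})$ and $UF^{-1}=I-H$, we have
\begin{equation}\label{key}
Q_s\geq_KF^{-1}\geq_K0\qquad\text{and}\qquad I-AQ_s=H^s+VQ_s\geq_K0.
\end{equation}
By \eqref{scheme} and \eqref{QT}, the error $e_k=A^{-1}b-x_k$ and the residual $r_k=Ae_k$ satisfy
\[
e_{k+1}=T_{s(k)}e_k=e_k-Q_{s(k)}r_k,\qquad r_{k+1}=(I-AQ_{s(k)})r_k.
\]
Take $u$ from Lemma \ref{u}. As $F^{-1}A$ is non-singular, there is $\delta\in(0,1)$ with $\|F^{-1}Az\|\geq\delta\,u^Tz$ for all $z\in\R^n$.

Suppose first that $r_0\in K$. By \eqref{key}, every $r_k$ lies in $K$, and hence so does $e_k=A^{-1}r_k$. Therefore
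\begin{equation}\label{descent}
u^Te_k-u^Te_{k+1}=u^TQ_{s(k)}r_k\geq u^TF^{-1}r_k\geq\|F^{-1}Ae_k\|\geq\delta\,u^Te_k,
\end{equation}
and so $\|e_k\|\leq u^Te_k\leq(1-\delta)^ku^Te_0$.

This estimate holds for all $e_0\in A^{-1}K$, and thus for the vectors of a fixed basis of $\R^n$. By linearity, \eqref{bound} follows with $\theta=1-\delta$.
\end{proof}

\begin{remark}\label{used}
The proof uses only that $A^{-1}$, $V$, $F^{-1}$ and $GF^{-1}$ are $K$-nonnegative. Convergence of the outer splitting may therefore be replaced by $K$-monotonicity of $A$. Taking $s(k)=s$ in \eqref{bound} gives $\rho(T_s)\leq\theta<1$ for every $s\geq1$.
\end{remark}

The type I theorem for a general cone is stated in \cite[Theorem 3.1]{SMM}, where the reader is referred to the method of \cite{FS}. Because \eqref{bound} is uniform, it also follows by transposition.

\begin{corollary}
Theorem \ref{new} remains true with type I in place of type II.
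\end{corollary}

\begin{proof}
The dual cone $K^*=\{y:y^Tz\geq0\text{ for all }z\in K\}$ is closed and convex. It is pointed because $K$ spans $\R^n$, and solid because it contains the unit ball centred at the vector $u$ of Lemma \ref{u}. Moreover, $M\geq_K0$ implies $M^T\geq_{K^*}0$. Hence $U^T=F^T-G^T$ is $K^*$-weak regular of type II, and $A^T=U^T-V^T$ is $K^*$-regular. The latter splitting is convergent, since $\rho(VU^{-1})=\rho(U^{-1}V)$.

For the transposed splittings, the matrices in \eqref{QT} are $Q_s^T$ and $S_s=I-Q_s^TA^T$. Thus $S_s^T=AT_sA^{-1}$, and
\[
T_{s(k-1)}\cdots T_{s(0)}=A^{-1}\bigl(S_{s(0)}\cdots S_{s(k-1)}\bigr)^TA.
\]
Now apply \eqref{bound} to the product in parentheses.
\end{proof}

\subsection{Comparison with the Earlier Proof}

With $H=GF^{-1}$, the auxiliary matrix of \cite{SMM} and the residual matrix of \eqref{key} are
\[
\widehat T_s=H^s+\sum_{j=0}^{s-1}H^j\,VF^{-1},\qquad
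I-AQ_s=H^s+VF^{-1}\sum_{j=0}^{s-1}H^j.
\]
They differ only in the order of two factors, and \eqref{comm} says exactly that $VF^{-1}$ commutes with $H$. An expression equal to the second matrix appears midway through the proof of \cite[Lemma 3.2]{SMM}, before it is rearranged into $\widehat T_s$. That rearrangement is unnecessary, because the second matrix is already $K$-nonnegative. The inequality \eqref{descent} then replaces the factorization of $I-\widehat T_s$, the interior vector and the spectral radius bound.

The following example satisfies the hypotheses of Theorem \ref{new} with $K=\R^2_+$. For this cone it satisfies neither those of Theorem \ref{old} nor those of the type I theorem.

\begin{example}
Let
\[
A=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad
U=\begin{pmatrix}1&-1\\0&2\end{pmatrix},\qquad
F=\begin{pmatrix}2&-2\\0&2\end{pmatrix},
\]
with $V=U-A$ and $G=F-U$. The matrices $U^{-1}$, $V$, $F^{-1}$ and $GF^{-1}=\operatorname{diag}(\frac12,0)$ are nonnegative, and $\rho(U^{-1}V)=\frac12$. However, $F^{-1}G=\frac12G$ has a negative entry, and $GF^{-1}V=0\neq VF^{-1}G$. With $h=2^{-s}$,
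\[
T_s=\begin{pmatrix}\frac12+h&-h\\[2pt]\frac12&0\end{pmatrix},\qquad
I-AQ_s=\begin{pmatrix}h&0\\[2pt]1-h&\frac12\end{pmatrix}.
\]
So $T_s$ is never nonnegative, while the residual matrix always is. Both have spectral radius $\frac12$.
\end{example}

\section{Monotone Iterations}\label{mono}

Monotone convergence of the two-stage scheme was studied by Bai and Wang \cite{BW} for type I, and in \cite[Theorem 4.1]{SMM} for type II. The proof of Theorem \ref{new} gives the following version.

\begin{theorem}\label{monothm}
Suppose that $A$ is $K$-monotone, that $A=U-V$ is $K$-regular, and that $U=F-G$ is $K$-weak regular of type II. Let $\{x_k\}$ and $\{y_k\}$ be generated by \eqref{scheme}, with any sequence $s(k)\geq1$, from vectors satisfying $Ay_0\geq_Kb\geq_KAx_0$. Then both sequences converge to $A^{-1}b$, and
\[
y_k\geq_Ky_{k+1}\geq_KA^{-1}b\geq_Kx_{k+1}\geq_Kx_k,\qquad k=0,1,2,\ldots.
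\]
\end{theorem}

\begin{proof}
By Remark \ref{used}, the proof of Theorem \ref{new} applies, so both sequences converge to $A^{-1}b$. Since $r_0=b-Ax_0\in K$, every $r_k$ lies in $K$. Hence so do $A^{-1}b-x_k=A^{-1}r_k$ and $x_{k+1}-x_k=Q_{s(k)}r_k$. For $\{y_k\}$, apply the same argument to $\{-y_k\}$ with right-hand side $-b$.
\end{proof}

The hypotheses of \cite[Theorem 4.1]{SMM} include $A\geq_K0$ and $y_0\geq_KA^{-1}b\geq_Kx_0$. Together these imply $Ay_0\geq_Kb\geq_KAx_0$, so that result is a special case of Theorem \ref{monothm}.

\end{document}
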